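# Sharp cost complexity of multilevel Stein variational gradient descent with finitely many particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel Stein variational gradient descent moves an ensemble of particles through a hierarchy of increasingly accurate posteriors. When the forward model on level $\ell$ has error $s^{-\alpha\ell}$ and cost $s^{\gamma\ell}$, Alsup, Hartland, Peherstorfer and Petra bound the cost of Hellinger accuracy $\epsilon$ by $O(\epsilon^{-2\gamma/\alpha})$. Their bound concerns the continuous-time mean-field flow and assumes a convergence rate that is uniform over initial distributions. We improve it in two ways. First, under hypotheses of the same form, we reduce the cost to $O(\epsilon^{-\gamma/\alpha})$. Second, for Matérn kernels on the torus, we remove the convergence assumption and treat the algorithm with finitely many particles and a constant step size. In this setting we determine the optimal cost exponent and show that it is strictly smaller than that of the single-level method.

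## 1 Introduction

In a Bayesian inverse problem governed by a differential equation, each evaluation of the posterior requires a numerical solve. Coarse discretizations are cheap but biased, and fine ones are expensive. A sampling method therefore has to decide how much work to spend on each discretization.

Stein variational gradient descent (SVGD) [16] approximates a posterior by deterministic interacting particles. Its mean-field flow decreases the Kullback–Leibler (KL) divergence. Exponential decay is known for certain singular kernels [8], but there are obstructions for smooth ones [11]. For kernels of finite smoothness on the torus, Chizat, Colombo, Colombo and Fernández-Real [9] proved algebraic decay of the mean-field flow started near its target. For finitely many particles, the works [4, 17] bound time averages of the Stein discrepancy, with step sizes that shrink as the ensemble grows. Long-time comparisons with the mean-field flow are studied in [3, 7], and in [5] with added Langevin noise.

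Multilevel SVGD (MLSVGD) was introduced by Alsup, Venturi and Peherstorfer [2]. Alsup, Hartland, Peherstorfer and Petra [1, Propositions 4 and 5] extended its analysis and obtained the cost $O(\epsilon^{-2\gamma/\alpha})$ for Bayesian inverse problems. They assume that the mean-field flow reduces the KL divergence by a factor independent of the initial distribution. This forces exponential convergence, so their bound gains only a logarithm over single-level SVGD. Weissmann and Zech [18] analyze a different, telescoping multilevel method with finitely many particles. They measure its error against the mean-field iterate at a fixed time, rather than against the posterior.

We first show that the exponent $2\gamma/\alpha$ can be halved in the setting of [1] (Proposition 2). Our main result (Proposition 7) then dispenses with all assumptions on the dynamics. Consider the torus, a kernel with native space $H^{\sigma+1}$, and models that are bounded in $H^{m+1}$ and converge in $H^m$. From any initial density with logarithm in $H^{m+1}$, and with polynomially many particles, the last iterate of MLSVGD reaches accuracy $\epsilon$ at a cost per particle of order

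$$
\epsilon^{-\max\left\{\frac{\gamma}{\alpha},\ \frac{2\sigma+\gamma/\alpha}{m+1}\right\}}.
$$

There is an additional logarithmic factor when the two exponents coincide. The exponent is optimal, whereas single-level SVGD needs cost at least of order $\epsilon^{-\gamma/\alpha-2\sigma/(m+1)}$ (Proposition 9).

The proof compares the particles on each level with the mean-field iteration started exactly at the preceding posterior. Errors inherited from earlier levels need not decay, because they are amplified only by a bounded factor over the whole run.

Several ingredients have precedents. That surrogate posteriors converge twice as fast in KL divergence as the models do in $L^2$ is known [19]. Relative entropy with respect to a tensorized mean-field solution is the method of Jabin and Wang [14], and the joint entropy of SVGD particles was used in [4]. The combination of interpolation with a Sobolev bootstrap follows [9]. Tempering for SVGD appears in [10], and the allocation of work is modeled on multilevel Monte Carlo [12].

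Section 2 fixes notation and recalls the earlier bound. Section 3 proves the upper bounds, Section 4 gives an example that yields the lower bounds, and Section 5 lists what remains open.

## 2 Preliminaries

Throughout, $c$ and $C$ denote positive constants independent of the tolerance, the level, the step size and the number of particles. We write $a\asymp b$ if $cb\le a\le Cb$.

### 2.1 Bayesian inverse problems

Let $\Theta$ be a subset of $\mathbb R^d$ or the torus $\mathbb T^d$. A prior density $\pi_0$, a forward map $G:\Theta\to\mathbb R^q$, data $y$ and a noise covariance $\Gamma$ define the posterior

$$
\pi=Z^{-1}\exp\big(-\tfrac12|\Gamma^{-1/2}(y-G)|^2\big)\,\pi_0 .
$$

Replacing $G$ by an approximation $G^{(\ell)}$ gives $\pi^{(\ell)}$, with normalizing constant $Z_\ell$. The Hellinger distance satisfies

$$
2\,d_{\rm H}(\mu,\nu)^2=\int(\sqrt\mu-\sqrt\nu)^2\le \mathrm{KL}(\mu\|\nu). \tag{1}
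$$

For an exchangeable law $P$ of $N$ particles, put

$$
\mathcal E(P,\nu)=\big(N^{-1}\mathrm{KL}(P\|\nu^{\otimes N})\big)^{1/2}.
$$

The successive terms in the chain rule for this divergence are nondecreasing, by exchangeability and convexity. Hence discarding particles does not increase $\mathcal E$. In particular, the law $\bar P$ of one particle satisfies

$$
2\,d_{\rm H}(\bar P,\nu)^2\le\mathrm{KL}(\bar P\|\nu)\le\mathcal E(P,\nu)^2. \tag{2}
$$

Let $\hat\mu=N^{-1}\sum_i\delta_{x_i}$. If $\chi$ takes values in a separable Hilbert space and $\|\chi\|\le\omega$, then

$$
\mathbb E_P\Big\|\int\chi\,d(\hat\mu-\nu)\Big\|^2\le C\omega^2\big(\mathcal E(P,\nu)^2+N^{-1}\big). \tag{3}
$$

To see this, call the norm $\zeta$. Under $\nu^{\otimes N}$ its mean is at most $\omega/\sqrt N$, and moving one particle changes it by at most $2\omega/N$. The bounded differences inequality [6] gives $\mathbb E\exp(cN\zeta^2/\omega^2)\le2$. Now apply $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$ with $Q=\nu^{\otimes N}$.

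### 2.2 Stein variational gradient descent

Let $K$ be a kernel with reproducing kernel Hilbert space $\mathcal H$. For a target proportional to $e^{-V}$, define

$$
\psi_V(x)=\nabla_1K(x,\cdot)-K(x,\cdot)\nabla V(x),\qquad S_V(\mu)=\int\psi_V\,d\mu .
$$

The reproducing property gives

$$
\langle\psi_V(x),f\rangle_{\mathcal H^d}=\operatorname{div}f(x)-\nabla V(x)\cdot f(x). \tag{4}
$$

The mean-field flow is $\partial_t\mu+\operatorname{div}(\mu S_V(\mu))=0$. One step of the particle algorithm, with step size $h\le1$, is

$$
x_i\ \longmapsto\ x_i+h\,S_V(\hat\mu)(x_i),\qquad i=1,\dots,N. \tag{5}
$$

Running it for time $T$ means taking $T/h$ steps.

### 2.3 Multilevel Stein variational gradient descent

MLSVGD starts from a density $\mu_0$. For $\ell=1,\dots,L$, it runs SVGD with target $\pi^{(\ell)}$ for time $T_\ell$, starting from the output of the previous level. Its cost is $c_{\rm ML}=\sum_\ell c_\ell T_\ell$, where $c_\ell$ is the cost of unit time on level $\ell$. The analysis in [1] uses the following assumptions.

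**Assumption 1.** There are $s>1$ and $c_0,\gamma>0$ with $c_\ell\le c_0s^{\gamma\ell}$.

**Assumption 2.** There is a decreasing function $\phi$ with $\phi(t)\to0$ such that, for every $\ell$, every mean-field flow with target $\pi^{(\ell)}$ satisfies $\mathrm{KL}(\nu_t\|\pi^{(\ell)})\le\phi(t)\,\mathrm{KL}(\nu_0\|\pi^{(\ell)})$. Also, $\mathrm{KL}(\mu_0\|\pi^{(1)})<\infty$.

**Assumption 3.** There are $b_0,\alpha>0$ with $\|G-G^{(\ell)}\|_{L^2(\pi_0)}\le b_0s^{-\alpha\ell}$.

Let $\mu^{(\ell)}$ be the mean-field output of level $\ell$. Under these assumptions and the condition

$$
\mu^{(\ell)}\le b_3\pi_0\quad\text{for all }\ell, \tag{6}
$$

the bound of [1, Proposition 5] for reaching $d_{\rm H}(\mu^{(L)},\pi)\le\epsilon$ is $c_{\rm ML}\le C\epsilon^{-2\gamma/\alpha}$.

### 2.4 Matérn kernels on the torus

From Section 3.2 on, $\Theta=\mathbb T^d$ carries normalized Lebesgue measure and the Fourier basis $e^{in\cdot x}$, $n\in\mathbb Z^d$. Let $\langle n\rangle=(1+|n|^2)^{1/2}$, and let $\Lambda$ be the Fourier multiplier with this symbol. The space $H^r$ has norm $\|f\|_r=\|\Lambda^rf\|_{L^2}$ and inner product $\langle\cdot,\cdot\rangle_r$. The seminorm

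$$
|f|_r=\Big\|f-\int f\Big\|_r\asymp\|\nabla f\|_{r-1}
$$

is nondecreasing and log-convex in $r$.

Fix a real number $\beta>d/2+1$ and an integer $m>\beta+d/2$, and set

$$
K(x,x')=\sum_n\langle n\rangle^{-2\beta}e^{in\cdot(x-x')},\qquad \sigma=\beta-1,\qquad\kappa=\frac{2\sigma}{m}.
$$

Then $K\in C^2$, $\mathcal H=H^\beta\subset C^1$, $H^m\subset C^2$ and $2\sigma>1$. We use the standard product estimates

$$
\|fg\|_r\le C\|f\|_m\|g\|_r\quad(|r|\le m),\qquad
\|fg\|_{m+1}\le C\big(\|f\|_{m+1}\|g\|_m+\|f\|_m\|g\|_{m+1}\big). \tag{7}
$$

Let $k\in\{m,m+1\}$, and let $\Phi=I+u$ with $\|u\|_k$ sufficiently small. Then $\Phi$ is a diffeomorphism, composition with $\Phi$ is an isomorphism of $H^k$ [13], and

$$
\big|\,\|f\circ\Phi\|_k-\|f\|_k\big|\le C\|u\|_k\|f\|_k, \tag{8}
$$

$$
\|f\circ\Phi-f\|_k\le C\big(\|f\|_{k+1}\|u\|_m+\|f\|_{m+1}\|u\|_k\big). \tag{9}
$$

For (8), expand $\partial^a(f\circ\Phi)-(\partial^af)\circ\Phi$ for $|a|\le k$. Each term is a derivative of $\nabla f$, composed with $\Phi$, times one or more derivatives of $Du$. The orders of these derivatives sum to at most $k-1$. Hölder's inequality and the Gagliardo–Nirenberg bound $\|D^jg\|_{L^{2(k-1)/j}}\le C\|g\|_{k-1}$ control each term in $L^2$ by $C\|u\|_k\|f\|_k$. Since $\det D\Phi=1+O(\|u\|_k)$, this gives (8). For (9), apply (7) and (8) to $\int_0^1(\nabla f)\circ(I+tu)\cdot u\,dt$.

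## 3 Sharp analysis of MLSVGD

### 3.1 Cost bound under a uniform convergence rate

We begin with a triangle-type inequality for the square root of the KL divergence.

**Proposition 1.** *Let $a,a':\Theta\to\mathbb R^q$, and let $\rho=Z^{-1}e^{-|a|^2/2}\pi_0$ and $\rho'=Z'^{-1}e^{-|a'|^2/2}\pi_0$ be probability densities. For every density $\mu$,*

$$
\sqrt{\mathrm{KL}(\mu\|\rho')}\le\sqrt{\mathrm{KL}(\mu\|\rho)}+\Big(\frac12\int|a-a'|^2\,(\mu+\pi_0/Z)\Big)^{1/2}.
$$

*Proof.* We may assume $\mu\ll\pi_0$. Put $p(z)=e^{-|z|^2/2}/Z$ and, for $u\ge0$,

$$
g_u(z)=u\log(u/p(z))-u+p(z)\ge0 .
$$

The Hessian of $g_u$ is $uI+p(z)(zz^\top-I)\preceq MI$, where $M=u+1/Z$. Taylor's inequality at $z-\nabla g_u(z)/M$ and nonnegativity give $|\nabla g_u|^2\le2Mg_u$. A second application of Taylor's inequality gives

$$
g_u(z')\le\big(\sqrt{g_u(z)}+\sqrt{M/2}\,|z'-z|\big)^2 .
$$

Take $u=\mu/\pi_0$, $z=a$ and $z'=a'$. We have $\int g_u(a)\pi_0=\mathrm{KL}(\mu\|\rho)$ and

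$$
\int g_u(a')\pi_0=\mathrm{KL}(\mu\|\rho')+\frac{Z'}Z-1-\log\frac{Z'}Z\ge\mathrm{KL}(\mu\|\rho').
$$

Minkowski's inequality in $L^2(\pi_0)$ finishes the proof. ∎

**Proposition 2.** *Let Assumptions 1–3 hold, and stop level $\ell$ of mean-field MLSVGD as soon as the KL divergence from $\pi^{(\ell)}$ is at most $s^{-2\alpha\ell}$. Suppose that either these iterates satisfy (6), or $\sup_\ell\|G-G^{(\ell)}\|_\infty<\infty$. Then, for $\epsilon\le1$, accuracy $d_{\rm H}(\mu^{(L)},\pi)\le\epsilon$ is reached with*

$$
c_{\rm ML}\le C\epsilon^{-\gamma/\alpha}.
$$

*Proof.* The function $e^{-|z|^2/2}$ is Lipschitz, so $Z_\ell\to Z>0$ and $\sup_\ell 1/Z_\ell<\infty$. Apply Proposition 1 with $\mu=\mu^{(\ell)}$, $\rho=\pi^{(\ell)}$ and $\rho'\in\{\pi^{(\ell+1)},\pi\}$. By Assumption 3, $\int|a-a'|^2\pi_0\le Cs^{-2\alpha\ell}$.

The same bound holds for $\int|a-a'|^2\mu$. Under (6) this is immediate. Under the alternative hypothesis, it follows from $\mu\le2\pi_0/Z_\ell+2(\sqrt\mu-\sqrt\rho)^2$, inequality (1) and the stopping rule. Hence

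$$
\mathrm{KL}(\mu^{(\ell)}\|\rho')\le D^2s^{-2\alpha\ell}
$$

for some $D>1$ independent of $\ell$.

Fix $t_*$ with $\phi(t_*)\le D^{-2}s^{-2\alpha}$. Then $T_\ell\le t_*$ for $\ell\ge2$, and $T_1$ is finite and independent of $\epsilon$. The choice $L=\lceil\alpha^{-1}\log_s(D/\epsilon)\rceil$ gives the required accuracy, and $c_{\rm ML}\le Cs^{\gamma L}\le C\epsilon^{-\gamma/\alpha}$. ∎

Neither Assumption 2 nor condition (6) is used in the rest of the paper.

### 3.2 Stability of the particle system

We compare one particle step with one transport step of a reference density.

**Proposition 3.** *For each $A\ge1$ there are $h_0,C>0$ with the following property. Let $h\le h_0$, let $\Phi=I+hg$, and let $\nu$ be a density with $\Phi_\#\nu=e^{-U}$. Suppose that $\|g\|_\beta$, $\|\nabla V\|_{C^1}$ and $\|\nabla U\|_{C^1}$ are at most $A$, and put*

$$
\omega=\|\nabla U-\nabla V\|_\infty+\|g\|_\beta .
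$$

*If the step (5) maps the law $P$ to $P_+$, then*

$$
\mathcal E(P_+,\Phi_\#\nu)^2\le(1+Ch\omega^2)\,\mathcal E(P,\nu)^2+h\|g-S_V(\nu)\|_\beta^2+\frac{Ch}N .
$$

*Proof.* Assume $\mathcal E(P,\nu)<\infty$. Let $\xi=S_V(\hat\mu)-g$, so that $\|\xi\|_\beta\le C$. The step (5) is the map $F$ with components $F_i=\Phi(x_i)+h\xi(x_i)$. Its Jacobian is

$$
DF=\mathsf D+h(\mathsf X+\mathsf Y).
$$

Here $\mathsf D$ and $\mathsf X$ are block diagonal, with blocks $D\Phi(x_i)$ and $D\xi(x_i)$. The matrix $\mathsf Y$ accounts for the dependence of $\hat\mu$ on the particles:

$$
\mathsf Y_{ij}=N^{-1}D_z\big[\psi_V(z)(x_i)\big]_{z=x_j}.
$$

Each block of $\mathsf Y$ is $O(1/N)$. Therefore

$$
\|\mathsf X\|_{\rm op}+\|\mathsf Y\|_{\rm F}+|\operatorname{tr}(\mathsf D^{-1}\mathsf Y)|\le C,\qquad\|\mathsf X\|_{\rm F}^2\le CN\|\xi\|_\beta^2 .
$$

In particular, $F$ and $\Phi$ are diffeomorphisms for all $h$ below a threshold independent of $N$.

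Let $\Delta=\mathcal E(P_+,\Phi_\#\nu)^2-\mathcal E(P,\nu)^2$. The change of variables formula gives

$$
N\Delta=\mathbb E_P\Big[\sum_i\big(U(F_i)-U(\Phi(x_i))\big)-\log\det(\mathsf D^{-1}DF)\Big].
$$

Define $\tilde\psi(x)\in\mathcal H^d$ by

$$
\langle\tilde\psi(x),f\rangle_\beta=\operatorname{tr}\big(D\Phi(x)^{-1}Df(x)\big)-\nabla U(\Phi(x))\cdot f(x).
$$

Expand $U$ to second order, and use $\log\det(I+\mathsf M)\ge\operatorname{tr}\mathsf M-\|\mathsf M\|_{\rm F}^2$ for $\|\mathsf M\|_{\rm op}\le1/2$. This yields

$$
\Delta\le\mathbb E_P\Big[-h\Big\langle\int\tilde\psi\,d\hat\mu,\xi\Big\rangle_\beta+Ch^2\|\xi\|_\beta^2\Big]+\frac{Ch}N. \tag{10}
$$

With $\tilde f=f\circ\Phi^{-1}$, the quantity $\langle\tilde\psi(x),f\rangle_\beta$ equals $(\operatorname{div}\tilde f-\nabla U\cdot\tilde f)(\Phi(x))$. Integration by parts against $e^{-U}$ shows that $\int\tilde\psi\,d\nu=0$. Comparison with (4) shows that $\chi=\tilde\psi-\psi_V$ satisfies $\|\chi(x)\|_\beta\le C\omega$. Thus

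$$
\int\tilde\psi\,d\hat\mu=\xi+e+\zeta,\qquad e=g-S_V(\nu),\quad\zeta=\int\chi\,d(\hat\mu-\nu).
$$

If $Ch\le1/2$, the bracket in (10) is at most

$$
-\tfrac h2\|\xi\|_\beta^2+h\|e+\zeta\|_\beta\|\xi\|_\beta\le h\|e\|_\beta^2+h\|\zeta\|_\beta^2 .
$$

Now apply (3) and $\omega\le3A$. ∎

The amplification is quadratic in $\omega$. It therefore stays bounded for all time along a reference trajectory on which $\omega$ is square integrable. The next estimate lets us change the reference at the end of a level.

**Proposition 4.** *If $w=\log(\nu/\rho)$ satisfies $\|w\|_\infty\le1$, then*

$$
\mathcal E(P,\rho)\le(1+\|w\|_\infty)\,\mathcal E(P,\nu)+\|w\|_{L^2(\nu)} .
$$

*Proof.* Write $\mathcal E=\mathcal E(P,\nu)$, so that $\mathcal E(P,\rho)^2=\mathcal E^2+\int w\,d\bar P$. First,

$$
\int w\,d\nu=\int(w+e^{-w}-1)\,d\nu\le\|w\|_{L^2(\nu)}^2 .
$$

Second, the identity $\bar P-\nu=(\sqrt{\bar P}-\sqrt\nu)^2+2\sqrt\nu(\sqrt{\bar P}-\sqrt\nu)$ and (2) give

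$$
\int w\,d(\bar P-\nu)\le\|w\|_\infty\mathcal E^2+2\|w\|_{L^2(\nu)}\mathcal E .
$$

Add the two estimates and take square roots. ∎

### 3.3 Convergence between consecutive levels

The reference trajectory is the mean-field iteration from one posterior toward the next. Steps 2 and 3 below adapt the strategy of [9] to discrete time. The theorem in [9] requires the target to be smoother than the norm that is propagated. Step 4 avoids this loss, which is necessary for the sharp cost exponent.

**Proposition 5.** *For each $A\ge1$ there are $\delta_*,h_0,C>0$ with the following property. Let $e^{-V}$ and $e^{-V'}$ be probability densities with*

$$
\|V\|_{m+1},\ \|V'\|_{m+1}\le A,\qquad\|V-V'\|_m\le\delta\le\delta_* .
$$

*For $h\le h_0$, define $\nu_0=e^{-V'}$, $v_j=S_V(\nu_j)$, $\nu_{j+1}=(I+hv_j)_\#\nu_j$ and $w_j=\log\nu_j+V$. Then*

$$
\sup_j\|w_j\|_m\le C\delta,\qquad h\sum_{j\ge0}\|\nabla w_j\|_\infty^2\le C\delta^2, \tag{11}
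$$

$$
\|w_j\|_0\le C\min\big\{\delta(1+jh)^{-\frac m{2\sigma}},\ (1+jh)^{-\frac{m+1}{2\sigma}}\big\}. \tag{12}
$$

*Proof.* Let $k\in\{m,m+1\}$.

*Step 1: estimates for one iteration.* Drop the index $j$, and suppose that $w\in H^{m+1}$ and $\|w\|_m\le1$. Then $\nu$ and $1/\nu$ are bounded in $H^m$. Integration by parts in (4) gives $v=-\Lambda^{-2\beta}(\nu\nabla w)$, so (7) implies

$$
\|v\|_r\asymp|w|_{r-2\sigma-1},\qquad\beta\le r\le m+3. \tag{13}
$$

In particular, $\|v\|_\beta\asymp|w|_{-\sigma}$ and $\|v\|_{m+2}\le C$. Thus (8) and (9) apply to $\Phi=I+hv$ for small $h$.

The mean $\bar w$ of $w$ equals $-\log\int e^{w-\bar w}e^{-V}$, which is $O(|w|_0)$. Hence

$$
\mathrm{KL}(\nu\|e^{-V})=\int(we^w-e^w+1)e^{-V}\asymp\|w\|_0^2\asymp|w|_0^2 . \tag{14}
$$

Taylor expansion and (4) give the descent inequality, as in [15]:

$$
\mathrm{KL}(\nu_+\|e^{-V})-\mathrm{KL}(\nu\|e^{-V})=\int(V\circ\Phi-V-\log\det D\Phi)\,d\nu\le-(h-Ch^2)\|v\|_\beta^2\le-\tfrac h2\|v\|_\beta^2 . \tag{15}
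$$

We claim that

$$
-\langle w,\operatorname{div}v\rangle_k\le C\|w\|_k\|v\|_k,\qquad\|v\|_{k+1}^2\le C\|w\|_k\|v\|_k . \tag{16}
$$

Put $r=k-\beta$ and $r'=\max\{r,1\}$. We have

$$
|\langle n\rangle^r-\langle n'\rangle^r|\le C\langle n-n'\rangle^{r'}\langle n'\rangle^{r-1}.
$$

Also $\sum_n\langle n\rangle^{r'}|\hat\nu(n)|\le C\|\nu\|_m$, since $m-r'>d/2$. Young's inequality therefore gives the commutator bound $\|[\Lambda^r,\nu]u\|_0\le C\|u\|_{r-1}$. Consequently,

$$
-\langle w,\operatorname{div}v\rangle_k=-\langle\nabla w,\nu\nabla w\rangle_r\le-\int\nu|\Lambda^r\nabla w|^2+C|w|_{k-\sigma}|w|_{k-\sigma-1}.
$$

By log-convexity and $2\sigma>1$, both $|w|_{k-\sigma}|w|_{k-\sigma-1}$ and $|w|_{k-2\sigma}^2$ are at most $|w|_k|w|_{k-2\sigma-1}$. Together with (13), this proves (16).

Finally, let $f=\log\nu$. Expanding $\log\det(I+hDv)$ in the Banach algebra $H^k$ gives

$$
f_+\circ\Phi=f-h\operatorname{div}v+R,\qquad\|R\|_k\le Ch^2\|v\|_{k+1}^2 . \tag{17}
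$$

This also shows that $w_+\in H^{m+1}$.

*Step 2: decay under an a priori bound.* Let $M\ge\delta$, and suppose that $\|w_j\|_m\le1$ and $\|w_j\|_k\le M$ for $j\le J$. Set

$$
t_j=(M/\delta)^{2\sigma/k}+jh,\qquad y_j=M^{-2}\,\mathrm{KL}(\nu_j\|e^{-V}).
$$

Interpolation gives $|w_j|_{-\sigma}/M\ge(|w_j|_0/M)^{1+\sigma/k}$. By (13)–(15), $y_{j+1}\le y_j-chy_j^{1+\sigma/k}$. As long as the terms are nonzero, convexity of $y^{-\sigma/k}$ gives $y_{j+1}^{-\sigma/k}\ge y_j^{-\sigma/k}+ch$. Since $y_0\le Ct_0^{-k/\sigma}$, we obtain

$$
y_j\le Ct_j^{-k/\sigma},\qquad\|w_j\|_0\le CMt_j^{-\frac k{2\sigma}}\qquad(j\le J). \tag{18}
$$

Let $\tau_i=2^it_0$ and $I_i=\{j\le J:\tau_i\le t_j<2\tau_i\}$. Then $h|I_i|\le2\tau_i$, and (15) and (18) give

$$
h\sum_{j\in I_i}\|v_j\|_\beta^2\le CM^2\tau_i^{-k/\sigma}.
$$

For $\beta\le r\le k+2$, interpolation in (13) gives $\|v_j\|_r\le CM(\|v_j\|_\beta/M)^\lambda$, where $\lambda=(k+2\sigma+1-r)/(k+\sigma)\in[0,1]$. By Hölder's inequality,

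$$
h\sum_{j\in I_i}\|v_j\|_r\le CM\,\tau_i^{\frac{r-k-1}{2\sigma}} . \tag{19}
$$

The constants in this step do not depend on $M$, $\delta$ or $J$.

*Step 3: the bound in $H^m$.* By (17),

$$
w_+\circ\Phi=w-h\operatorname{div}v+R+(V\circ\Phi-V).
$$

Expanding the square and using (16) gives $\|w-h\operatorname{div}v\|_m\le\|w\|_m+Ch\|v\|_m$. By (9), (16) and (17), the other two terms have $H^m$ norm at most $Ch\|v\|_m$. Hence (8) gives

$$
\|w_+\|_m\le\|w\|_m+Ch\|v\|_m .
$$

Suppose that $\|w_j\|_m\le Q\delta\le1$ for $j\le J$. Summing (19) with $r=k=m$ and $M=Q\delta$ gives

$$
\|w_{J+1}\|_m\le\delta+CQ^{1-1/m}\delta .
$$

Fix $Q\ge1$ so large that the right side is at most $Q\delta$, and take $\delta_*\le1/Q$. Induction proves the first bound in (11), and (18) gives the first bound in (12).

Choose $r$ with $d/2+1<r<m-\sigma$. Sobolev embedding and interpolation give

$$
\|\nabla w_j\|_\infty\le C\delta(1+jh)^{-\frac{m-r}{2\sigma}} .
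$$

Since $m-r>\sigma$, the second bound in (11) follows.

*Step 4: the bound in $H^{m+1}$.* Let $k=m+1$ and $M=3A$. Suppose that $\|w_j\|_k\le M$ for $j\le J$, which holds for $J=0$. Then $\|f_j\|_k\le4A$ for $j\le J$. Define

$$
Y_j=h\sum_{j'<j}\operatorname{div}v_{j'},\qquad X_j=f_j+Y_j,\qquad\vartheta=t_0^{-\frac1{2\sigma}}=(\delta/M)^{1/k}.
$$

For $j\in I_i$, estimate (19) with $r=k+1$ and $r=k+2$ gives

$$
\|X_j\|_k+\|Y_{j+1}\|_k\le C(i+1),\qquad\|Y_{j+1}\|_{k+1}\le C\tau_i^{\frac1{2\sigma}} .
$$

By (17), $X_{j+1}\circ\Phi_j=X_j+R_j+(Y_{j+1}\circ\Phi_j-Y_{j+1})$. Thus (8), (9) and (16) imply

$$
\|X_{j+1}\|_k\le\|X_j\|_k+Ch\big((i+1)\|v_j\|_k+\tau_i^{\frac1{2\sigma}}\|v_j\|_{k-1}\big).
$$

By (19), the increments over $I_i$ total at most $C(i+1)\tau_i^{-1/(2\sigma)}$. Therefore

$$
\|X_{J+1}\|_k\le A+C\vartheta . \tag{20}
$$

Next, (8), (16), (17) and $f_j=w_j-V$ give

$$
\begin{aligned}
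\|f_{j+1}\|_k^2&\le\|f_j\|_k^2-2h\langle f_j,\operatorname{div}v_j\rangle_k+Ch\|v_j\|_k\\
&\le\|f_j\|_k^2+2h\langle V,\operatorname{div}v_j\rangle_k+Ch\|v_j\|_k .
\end{aligned}
$$

We sum over $j$ before estimating the term containing $V$, and obtain

$$
\|f_{J+1}\|_k^2\le A^2+2\langle V,X_{J+1}-f_{J+1}\rangle_k+C\vartheta .
$$

Completing the square and using (20) yields

$$
\|w_{J+1}\|_k^2\le A^2+\|V\|_k^2+2\langle V,X_{J+1}\rangle_k+C\vartheta\le4A^2+C\vartheta .
$$

This is at most $M^2$ if $\delta_*$ is small enough. The induction closes, and (18) gives the second bound in (12). ∎

We can now describe the effect of one level on an arbitrary incoming ensemble.

**Proposition 6.** *Let $V,V',\delta$ be as in Proposition 5, with $\delta_*$ and $h_0$ decreased if necessary. If running (5) for time $T>0$ maps $P'$ to $P$, then*

$$
\mathcal E(P,e^{-V})\le e^{C\delta}\,\mathcal E(P',e^{-V'})+C\min\big\{\delta T^{-\frac m{2\sigma}},\,T^{-\frac{m+1}{2\sigma}}\big\}+C\sqrt{T/N}.
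$$

*Proof.* At step $j$, apply Proposition 3 with $\nu=\nu_j$ and $g=v_j=S_V(\nu_j)$. Its hypotheses hold uniformly in $j$ by (11) and (13). Moreover, $\omega_j\le\|\nabla w_{j+1}\|_\infty+C\|\nabla w_j\|_\infty$, so $h\sum_j\omega_j^2\le C\delta^2$. Iteration gives

$$
\mathcal E(P,\nu_{T/h})^2\le e^{C\delta^2}\big(\mathcal E(P',e^{-V'})^2+CT/N\big).
$$

Apply Proposition 4 with $w=w_{T/h}$, and use (11) and (12). ∎

Only the two targets must be close. The incoming law need not be smooth or close to either of them, so the estimate can be chained across levels.

### 3.4 Cost complexity for Bayesian inverse problems

Write $V_0=-\log\mu_0$, $V_\ell=-\log\pi^{(\ell)}$ for $\ell\ge1$, and $V_\infty=-\log\pi$.

**Assumption 4.** There are $B,\alpha>0$ such that $\|V_\ell\|_{m+1}\le B$ and $\|V_\ell-V_\infty\|_m\le Bs^{-\alpha\ell}$ for all $\ell\ge0$.

By (7), this holds if $\log\mu_0,\log\pi_0\in H^{m+1}$, the maps $G^{(\ell)}$ are bounded in $H^{m+1}$, and $\|G-G^{(\ell)}\|_m\le b_0s^{-\alpha\ell}$. The last condition is Assumption 3 with parameter derivatives included. There is no smallness or convexity condition.

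The particles start independently from $\mu_0$, and we temper the first few levels. For a constant $\ell_0$, level $\ell$ uses the potential

$$
W_\ell=\begin{cases}(1-\ell/\ell_0)V_0+(\ell/\ell_0)V_{\ell_0}+\text{normalizing constant},&\ell<\ell_0,\\ V_\ell,&\ell\ge\ell_0 .\end{cases}
$$

Tempered levels are charged at the rate $c_{\ell_0}$. If one gradient evaluation on level $\ell$ costs $c_\ell$, the work per particle is $c_{\rm ML}/h$. As in [18], we count model evaluations and not kernel sums.

Given $L$, set $\ell_*=L/(m+1)$ and

$$
p_\ell=\max\Big\{\frac1{(1+|\ell-\ell_*|)^2},\frac1{(1+L-\ell)^2},\frac1L\Big\},\qquad
T_\ell=\Big(\frac{s^{\alpha(L-\max\{\ell,\ell_*\})}}{p_\ell}\Big)^{\kappa}. \tag{21}
$$

Each $T_\ell$ is rounded up to a multiple of $h$, which at most doubles it.

**Proposition 7 (main result).** *Let Assumptions 1 and 4 hold. There are $h_0,\ell_0,C$ such that, for every $\epsilon\le1/2$, a level $L=\alpha^{-1}\log_s(1/\epsilon)+O(1)$ has the following property. For all $h\le h_0$ and $N\ge C\epsilon^{-2-\kappa}$, the final law $P$ of MLSVGD with the times (21) satisfies*

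$$
N^{-1}\mathrm{KL}(P\|\pi^{\otimes N})\le\epsilon^2,\qquad d_{\rm H}(\bar P,\pi)\le\epsilon,
$$

*and*

$$
c_{\rm ML}\le C\begin{cases}\epsilon^{-\gamma/\alpha},&\gamma/\alpha>\kappa,\\ \epsilon^{-\gamma/\alpha}\,(\log(1/\epsilon))^{1+\kappa},&\gamma/\alpha=\kappa,\\ \epsilon^{-(2\sigma+\gamma/\alpha)/(m+1)},&\gamma/\alpha<\kappa .\end{cases}
$$

*Proof.* The logarithm of a normalizing constant is $1$-Lipschitz in the supremum norm of the potential. Hence $\|W_\ell\|_{m+1}\le A$, with $A$ independent of $\ell_0$. The increment $\|W_\ell-W_{\ell-1}\|_m$ is at most $C/\ell_0$ for $\ell\le\ell_0$, and at most $2Bs^{-\alpha(\ell-1)}$ afterwards. Fix $\ell_0$ so large that all increments are at most $\delta_*$ and $\|V_\ell-V_\infty\|_\infty\le1$ for $\ell\ge\ell_0$.

Proposition 6 now applies on every level, with $\delta_\ell=\min\{\delta_*,Cs^{-\alpha\ell}\}$. The initial error $\mathcal E(\mu_0^{\otimes N},e^{-W_0})$ is zero, and $\prod_\ell e^{C\delta_\ell}\le C$. Let $L\ge\ell_0$ and $\eta=s^{-\alpha L}$. Chaining the levels, and passing from $\pi^{(L)}$ to $\pi$ by Proposition 4, gives

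$$
\mathcal E(P,\pi)\le C\eta+C\sum_{\ell=1}^L\Big(\min\big\{s^{-\alpha\ell}T_\ell^{-\frac m{2\sigma}},\,T_\ell^{-\frac{m+1}{2\sigma}}\big\}+\sqrt{T_\ell/N}\Big). \tag{22}
$$

For $\ell\ge\ell_*$, the first entry of the minimum is at most $\eta p_\ell$. For $\ell<\ell_*$, the second is at most $\eta p_\ell^{1+1/m}\le\eta p_\ell$. Also $\sum_\ell p_\ell\le C$. Since $T_\ell\le2L^\kappa\eta^{-2\sigma/(m+1)}$ and $2\sigma/(m+1)<\kappa$, we have $\sum_\ell\sqrt{T_\ell}\le C\eta^{-\kappa/2}$. Thus

$$
\mathcal E(P,\pi)\le C_1\big(\eta+\eta^{-\kappa/2}N^{-1/2}\big).
$$

Take the least $L\ge\ell_0$ with $C_1\eta\le\epsilon/2$. Then $\eta\asymp\epsilon$, and the accuracy claims follow from the condition on $N$ and (2).

It remains to sum $s^{\gamma\ell}T_\ell$. By (21),

$$
s^{\gamma\ell}T_\ell\le2s^{\gamma L}s^{-(\gamma-\alpha\kappa)(L-\ell)}p_\ell^{-\kappa}.
$$

If $\gamma>\alpha\kappa$, the bound $p_\ell^{-1}\le(1+L-\ell)^2$ gives the sum $Cs^{\gamma L}=C\eta^{-\gamma/\alpha}$. If $\gamma=\alpha\kappa$, the bound $p_\ell^{-1}\le L$ gives $C\eta^{-\gamma/\alpha}L^{1+\kappa}$. If $\gamma<\alpha\kappa$, we use instead

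$$
s^{\gamma\ell}T_\ell\le2s^{\gamma\ell_*+\alpha\kappa(L-\ell_*)}(1+|\ell-\ell_*|)^{2\kappa}s^{-\min\{\gamma,\alpha\kappa-\gamma\}|\ell-\ell_*|}.
$$

The sum is then at most $Cs^{\gamma\ell_*+\alpha\kappa(L-\ell_*)}=C\eta^{-(2\sigma+\gamma/\alpha)/(m+1)}$. ∎

With $h=h_0$, each particle needs only a bounded number of evaluations of the finest model. The large ensemble is needed only for the long runs on coarse levels, so it can be thinned later.

**Proposition 8.** *In the setting of Proposition 7, let $h=h_0$ and $\gamma/\alpha>2\kappa$. By discarding particles between levels, MLSVGD achieves*

$$
\mathbb E\Big|\int f\,d\hat\mu-\mathbb E_\pi f\Big|^2\le C\epsilon^2\|f\|_\infty^2
$$

*for every bounded $f$, with total model-evaluation work at most $C\epsilon^{-2-\gamma/\alpha}$.*

*Proof.* With $j=L-\ell$, keep the first $N_\ell=\lceil\eta^{-2}s^{\alpha\kappa j}(1+j)^{2\kappa+4}\rceil$ particles on level $\ell$. Discarding does not increase $\mathcal E$, so (22) holds with $N_\ell$ in place of $N$. Since $T_\ell\le2s^{\alpha\kappa j}(1+j)^{2\kappa}$, we have $\sqrt{T_\ell/N_\ell}\le\sqrt2\,\eta(1+j)^{-2}$. Hence $\mathcal E(P,\pi)\le C\eta$, and (3) gives the error bound. The work is at most

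$$
C\eta^{-2}s^{\gamma L}\sum_{j\ge0}s^{-(\gamma-2\alpha\kappa)j}(1+j)^{4\kappa+4}\le C\epsilon^{-2-\gamma/\alpha}.\qquad∎
$$

## 4 Example: An oscillatory posterior and lower bounds

A *schedule* is a finite sequence of steps (5), fixed in advance and applied to independent samples from $\mu_0$. Each step has a level $\ell$, uses a prescribed convex combination of $V_0,\dots,V_\ell$, and costs $hs^{\gamma\ell}$. Levels may occur in any order. A schedule is *single-level* if all its steps have the same level.

Fix $B$ and $\alpha$. Call a schedule *$\epsilon$-accurate* if, for every problem satisfying Assumption 4, it gives $d_{\rm H}(\bar P,\pi)\le\epsilon$ for all sufficiently large $N$. The schedule of Proposition 7 has this property.

**Proposition 9.** *There are $\epsilon_0,h_0,c>0$ such that, for $\epsilon\le\epsilon_0$ and $h\le h_0$, every $\epsilon$-accurate schedule costs at least*

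$$
c\,\epsilon^{-\max\left\{\frac\gamma\alpha,\ \frac{2\sigma+\gamma/\alpha}{m+1}\right\}} .
$$

*Every $\epsilon$-accurate single-level schedule costs at least $c\,\epsilon^{-\gamma/\alpha-2\sigma/(m+1)}$.*

*Proof.* Let $a=12\epsilon$, and let $n$ be an integer with $1\le n\le n_*=\lfloor c_1\epsilon^{-1/(m+1)}\rfloor$. Take $\mu_0=1$ and $\pi\propto\exp(-a\cos nx_1)$, where $x_1$ now denotes the first coordinate. This is the posterior for the uniform prior with $y=0$, $\Gamma=1$ and $G=(1+2a\cos nx_1)^{1/2}$.

For $k\in\{m,m+1\}$ we have $\|V_\infty\|_k\le Can^k$, which is at most $B$ if $c_1$ is small. Call level $\ell$ *informative* if $Bs^{-\alpha\ell}<\|V_\infty\|_m$. Set $V_\ell=V_\infty$ on informative levels and $V_\ell=0$ on the others. Then Assumption 4 holds, and each informative level satisfies

$$
s^{\gamma\ell}\ge c\,(\epsilon n^m)^{-\gamma/\alpha}. \tag{23}
$$

Let $T$ be the total time spent on informative levels. Apply Proposition 3 to every step, with $\nu=1$ and $g=0$. On an informative level the potential is $V=\lambda V_\infty$ with $\lambda\in[0,1]$, so

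$$
\omega\le an,\qquad\|S_V(1)\|_\beta=\|\nabla V\|_{-\beta}\le an^{-\sigma}.
$$

On the other levels both quantities vanish. Put $u=Tn^{-2\sigma}$. Since $an^{\sigma+1}\le C$, we obtain

$$
\limsup_{N\to\infty}\mathcal E(P,1)^2\le a^2n^{-2\sigma}T\,e^{Ca^2n^2T}\le a^2u\,e^{Cu}.
$$

On the other hand, $d_{\rm H}(1,\pi)=a/4+O(a^2)>2\epsilon$, uniformly in $n$. Accuracy therefore forces $d_{\rm H}(\bar P,1)\ge\epsilon$, and (2) gives $\mathcal E(P,1)^2\ge a^2/72$. Hence $u\ge c$, that is,

$$
T\ge c\,n^{2\sigma}. \tag{24}
$$

By (23) and (24), the cost is at least $c\,n^{2\sigma}(\epsilon n^m)^{-\gamma/\alpha}$. The choices $n=1$ and $n=n_*$ give the two exponents in the first claim.

For a single-level schedule, the choice $n=1$ shows that its level satisfies $s^{\gamma\ell}\ge c\epsilon^{-\gamma/\alpha}$. The choice $n=n_*$ shows that its duration is at least $c\epsilon^{-2\sigma/(m+1)}$. Multiplying proves the second claim. ∎

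When $c_\ell\asymp s^{\gamma\ell}$, Proposition 7 is therefore optimal up to a constant for $\gamma/\alpha\ne\kappa$, and up to a logarithmic factor for $\gamma/\alpha=\kappa$. In all three regimes the worst-case speedup over single-level SVGD is at least a positive power of $1/\epsilon$.

## 5 Conclusion

Under a uniform convergence rate, the cost exponent of MLSVGD for Bayesian inverse problems is at most half of that in [1]. For Matérn kernels on the torus, regularity of the models alone gives a guarantee for the fully discrete algorithm, with an optimal exponent and a polynomial multilevel speedup.

The second result measures model error in a Sobolev norm, and its constants depend on the dimension. It does not cover Gaussian kernels or unbounded parameter domains. The lower bounds concern the cost per particle for large ensembles, and we do not claim that the number of particles is optimal. The logarithmic gap in the critical case also remains open.
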